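# DIPTYCH: OPTIMAL DISTANCE BOUNDS FOR OUT-OF-DISTRIBUTION NEAREST NEIGHBORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact nearest-neighbor refinement reads a candidate's coordinates until a lower bound on its distance rules it out. PANORAMA tightens this bound by applying one orthogonal transform to both queries and data. We ask how tight a bound of a given length can be when queries and data follow different distributions and each side may use its own arbitrary encoder. The answer is given by the singular values $\sigma_j$ of $\Sigma_q^{1/2}\Sigma_x^{1/2}$, where $\Sigma_q,\Sigma_x$ are the two covariances. For Gaussian inputs, every valid bound computed from an $m$-term dot product underestimates the squared distance by at least $2\sum_{j>m}\sigma_j$ on average, even with nonlinear or discontinuous encoders. One pair of linear maps, generally not orthogonal, attains this value for all $m$ at once. We call the resulting scheme DIPTYCH. Against any such bounds with polynomially bounded mean error, it reads at most $\tilde O(d^{5/6})$ more of the $d$ coordinates per candidate on average, whatever the pruning thresholds. Restricting PANORAMA to orthogonal transforms can cost a factor $\Omega(d)$.

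## 1 INTRODUCTION

Vector databases often serve queries that do not resemble the stored items: captions retrieve images, and questions retrieve passages. An index proposes candidates, and a *refinement* phase compares each with the query. PANORAMA (Schlomer et al., 2025) shortens this phase without losing recall. It rotates the vectors, reads them incrementally, and bounds the unread part of the inner product by Cauchy–Schwarz. If query and data tail energies decay at rates $\alpha_q$ and $\alpha_x$ in the chosen basis, its out-of-distribution (OOD) analysis gives the effective rate $(\alpha_q+\alpha_x)/2$.

That analysis takes the shared rotation as given. Yet the inner loop only multiplies stored numbers by query numbers and adds the products. It would run equally fast on features from two unrelated neural networks. *What is the best bound this loop can certify, and does a rotation attain it?* We answer this question with the following contributions.

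- **Balanced bounds.** Transforming queries and data by dual linear maps gives mean error $2\sum_{j>m}\sigma_j$ after $m$ coordinates, for any two distributions (Theorem 1).
- **Exact optimality.** On Gaussian inputs, no encoders with $m$ outputs do better (Theorem 2). This is a one-sided, nonlinear counterpart of the Eckart–Young theorem.
- **Optimal pruning cost.** Encoders cannot gain much by being tight on some pairs and loose on others. With $o(d)$ extra coordinates, the balanced bound is at least as tight on almost every pair (Theorems 3 and 4).
- **The price of orthogonality.** Under exponential energy decay, the best rotation can lose half of the optimal rate. In the worst case it reads $\Omega(d)$ times too many coordinates (Theorems 5 and 6).

## 2 RELATED WORK

**Incremental refinement.** STEPWISE (Kashyap & Karras, 2011) and LEMP (Teflioudi et al., 2015) prune with partial products and tail bounds. FEXIPRO (Li et al., 2017) already uses a non-orthogonal transform, derived from the database alone. ADSampling (Gao & Long, 2023) and the PCA method of Yang et al. (2025) allow pruning errors. We refer to the version of PANORAMA with learned rotations; a later version uses PCA. The optimality arguments we know in this line compare orthogonal projections with one another.

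**Two-sided transforms.** Our coordinates come from *balanced truncation* in control theory (Moore, 1981). Tepper et al. (2024) use separate query and database projections for approximate OOD search. Optimality among linear maps follows from Mirsky (1960). Thus the construction is classical, and our main contribution is the converse for arbitrary encoders. Ingber et al. (2015) study a different resource, the number of bits needed for similarity queries without false negatives.

**Couplings.** The case $m=0$ of Theorem 2 is Gaussian optimal transport (Olkin & Pukelsheim, 1982). The duality between mean-independent couplings and one-sided bounds underlies vector quantile regression (Carlier et al., 2016). We construct such a coupling by projecting Brownian increments away from a few constraints, as in Lovett & Meka (2015) and Klartag (2017).

**Low-rank rectangles.** Lovett (2016) and Sudakov & Tomon (2024) find monochromatic rectangles of measure $e^{-\tilde O(\sqrt r)}$ in Boolean matrices of rank $r$. Hunter et al. (2024) treat nonnegative integer matrices of small average. Our Lemma 3 is an analogue for nonnegative real kernels, with logarithmic dependence on their mean. Its perturbation step follows the passage from hypercontractivity to maximal correlation (Ahlswede & Gács, 1976).

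## 3 DIPTYCH: DISTANCE COMPUTATION

Let the query $q$ and a database vector $x$ be independent random vectors in $\mathbb R^d$, with means $\mu_q,\mu_x$ and positive definite covariances $\Sigma_q,\Sigma_x$. A *bound of rank $m$* is a function

$$\ell(q,x)=u(q)+v(x)-2\langle F(q),G(x)\rangle,\qquad F,G:\mathbb R^d\to\mathbb R^m. \tag{1}$$

It is *sound* if its *slack* $S(q,x)=\|q-x\|^2-\ell(q,x)$ is nonnegative for all $q,x\in\mathbb R^d$.

For example, let $Q$ project onto the coordinates PANORAMA has not yet read. After $m$ coordinates its bound has rank $m+1$, the extra feature being the tail norm. Its slack is

$$2\big(\|Qq\|\,\|Qx\|-\langle Qq,Qx\rangle\big). \tag{2}$$

**Problem 1** (Optimal bounds). *Among sound bounds of rank $m$, minimize $\mathbb E S$.*

**Problem 2** (Optimal refinement). *A* cascade *consists of sound bounds $\ell_0,\dots,\ell_{d-1}$, with $\ell_m$ of rank $m$. A candidate $x_i$ facing threshold $\tau_i$ costs $\rho_i=\min\{m:\ell_m(q,x_i)>\tau_i\}$, or $d$ if there is no such $m$. Minimize the expectation of $\mathrm{Cost}=\sum_i\rho_i$.*

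Take a singular value decomposition $\Sigma_q^{1/2}\Sigma_x^{1/2}=V_qDV_x^\top$, where $D=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d)$. Put $t_m=\sum_{j>m}\sigma_j$, and define the *balanced coordinates*

$$y=D^{1/2}V_q^\top\Sigma_q^{-1/2}(q-\mu_q),\qquad z=D^{1/2}V_x^\top\Sigma_x^{-1/2}(x-\mu_x). \tag{3}$$

Both have mean zero and covariance $D$, and $\langle y,z\rangle=\langle q-\mu_q,x-\mu_x\rangle$. Therefore

$$\|q-x\|^2=u_0(q)+v_0(x)+\|y-z\|^2, \tag{4}$$

where $u_0(q)=\|q-\mu_x\|^2-\|\mu_q-\mu_x\|^2-\|y\|^2$ and $v_0(x)=\|x-\mu_q\|^2-\|z\|^2$. Our bounds are

$$\mathsf B^m=u_0(q)+v_0(x)+\|y_{\le m}-z_{\le m}\|^2,\qquad \mathsf B_+^m=\mathsf B^m+\big(\|y_{>m}\|-\|z_{>m}\|\big)^2 .$$

For $m\ge d$, both denote the exact squared distance.

---
**Algorithm 1** DIPTYCH refinement

1. **Store:** $z$, its tail norms, and $v_0(x)$ for each database vector.
2. **Precompute:** $y$, its tail norms, and $u_0(q)$.
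3. **For** each candidate, let $\tau$ be the $k$-th smallest squared distance so far ($+\infty$ for the first $k$ candidates).
4. &emsp;Update $\mathsf B_+^m$ for $m=0,1,\dots,d$, and prune once it exceeds $\tau$.
5. &emsp;If the candidate survives, insert it into the result heap with key $\mathsf B^d$.
---

This is PANORAMA's loop with one more stored scalar per vector. When the two distributions agree, (3) is centered PCA.

**Theorem 1** (Balanced bounds). *For every $m$, the bounds $\mathsf B^m\le\mathsf B_+^m$ are sound, and $\mathsf B^m$ has rank $m$ and mean slack $2t_m$. Moreover, every invertible $T$, and in particular every rotation, satisfies*

$$t_m\le\sqrt{\mathbb E\|(T^{-\top}q)_{>m}\|^2\;\mathbb E\|(Tx)_{>m}\|^2}.$$

## 4 THEORETICAL GUARANTEES

We now compare DIPTYCH with all bounds of the form (1). Appendix A contains the proofs.

**Notation.** Logarithms are natural. The constants $c,C$, and those in $O(\cdot)$, are absolute. We use the following assumptions.

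A1. *Gaussian inputs:* $q$ and $x$ are independent Gaussians, with arbitrary means and positive definite covariances.

A2. *Arbitrary encoders:* $u,v,F,G$ are measurable and integrable. They may depend on the two distributions, but are fixed before the vectors are drawn.

A3. *Soundness:* $S\ge0$ everywhere.

A4. *Bounded mean slack:* $\mathbb ES\le K\sigma_d$ for a parameter $K\ge1$.

**Theorem 2** (Exact optimality). *Under A1–A3, every bound of rank $m$ satisfies*

$$\mathbb E\big[\|q-x\|^2-\ell(q,x)\big]\ \ge\ 2\sum_{j>m}\sigma_j .$$

Together with Theorem 1, this solves Problem 1 for Gaussian inputs in every dimension. The covariances need not commute.

A mean alone does not determine pruning cost. A bound might be exact on 99% of the pairs and very loose on the rest. The next theorem excludes this.

**Theorem 3** (Optimality on almost every pair). *Under A1–A4, let $\ell$ have rank $m$, let $0<p<1$, and let $n$ be an integer with*

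$$n\ \ge\ C\,d^{5/6}\Big(\log\frac ep\,\log\frac{eK}p\Big)^{1/6}.$$

*Then $\Pr\big[\ell(q,x)>\mathsf B^{m+n}(q,x)\big]\le p$.*

For fixed $p$, one can take $n=o(d)$ whenever $K=e^{o(d)}$.

**Theorem 4** (Optimal cost). *Draw $N$ database vectors independently of $q$, as in A1. Let an index select any candidate set $\Gamma$, with $\mathbb E|\Gamma|=\gamma N>0$. Let the thresholds $\tau_i$ depend arbitrarily on the query and database. For every cascade whose bounds satisfy A2–A4, on the same candidates and thresholds,*

$$\mathbb E[\mathrm{Cost}_{\rm DIPTYCH}]\le\mathbb E[\mathrm{Cost}_{\rm cascade}]+C\,\mathbb E|\Gamma|\;d^{5/6}\Big(\log\frac{ed}\gamma\,\log\frac{edK}\gamma\Big)^{1/6}.$$

The running $k$NN threshold qualifies: for a given candidate order, it is the same under all sound bounds. If $K$ and $1/\gamma$ are polynomial in $d$, the excess is $\tilde O(d^{5/6})$ per candidate. DIPTYCH is then optimal within a factor $1+o(1)$ whenever it reads a constant fraction of the coordinates, as in PANORAMA's cost model with fixed $\alpha$.

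## 5 THE PRICE OF ORTHOGONALITY

We first consider exponential energy decay, with each distribution decaying in its own eigenbasis. Take centered Gaussians with

$$\Sigma_x=\operatorname{diag}\big(e^{-\alpha_xj/d}/d\big)_{j\le d},\qquad \Sigma_q=O\operatorname{diag}\big(e^{-\alpha_qj/d}/d\big)_{j\le d}\,O^\top,$$

where $O$ is orthogonal and $\alpha_q,\alpha_x\ge0$. Write $\bar\alpha=(\alpha_q+\alpha_x)/2$ and $\alpha=\max(\alpha_q,\alpha_x)$.

If $O=I$, then $\sigma_j=e^{-\bar\alpha j/d}/d$. By Theorem 2, no encoder improves on PANORAMA's rate $\bar\alpha$ in this case. If the eigenbases are unrelated, the optimal rate stays the same, but rotations fall short of it.

**Theorem 5** (Unrelated eigenbases). *Fix $\alpha_q,\alpha_x$ with $\alpha\ge1$, and let $O$ be Haar distributed. With probability tending to one as $d\to\infty$, every $m\le d/4$ satisfies*

$$\log t_m=-\bar\alpha\,\frac md\pm O(\sqrt\alpha),\qquad \log t_m^{\rm rot}=-\frac\alpha2\,\frac md\pm O(\sqrt\alpha).$$

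*Here $2t_m^{\rm rot}$ is the least mean of (2) over all orthogonal transforms.*

For large $\alpha_q=\alpha_x$, a rotation thus achieves only half the optimal rate. This is consistent with PANORAMA's OOD theorem, which measures both rates in one shared basis.

The gap is larger when the two distributions share a small signal subspace and each has its own nuisance directions.

**Theorem 6** (Linear gap). *For all large odd $d$, there are centered Gaussian query and data distributions with the following property. On a 1NN scan of $N=d^2$ independent candidates, DIPTYCH has expected cost at most $2N$. PANORAMA has expected cost $\Omega(Nd)$ under every fixed orthogonal transform.*

## 6 CONCLUSION

For Gaussian inputs, the spectrum of $\Sigma_q^{1/2}\Sigma_x^{1/2}$ determines the best distance bound a short dot product can certify. Dropping orthogonality attains this optimum, and nonlinear encoders add nothing to leading order.

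The bounds of DIPTYCH are sound for all data, but our converses assume Gaussian inputs and the form (1). They do not cover estimators that may err, or charge only for the entries read when the query selects among stored features. Theorems 3 and 4 have large constants, and we do not know whether A4 or the exponent $5/6$ is necessary. We report no experiments.

## APPENDIX LAYOUT

1. **Optimality** (Appendix A): proofs of Theorems 1–4.
2. **Rotations** (Appendix B): proofs of Theorems 5 and 6.

## A OPTIMALITY OF THE BALANCED BOUNDS

After verifying the construction, we couple the query and candidate so that they are highly correlated while the mean of $\ell$ is unchanged. This gives Theorem 2. We then show that the mean slack stays large on every product distribution of small relative entropy. Finally, a bound that is often tight must have small mean slack on some such distribution, which gives Theorem 3.

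### STEP 1: PROOF OF THEOREM 1

By (4), the slack of $\mathsf B^m$ is $\|y_{>m}-z_{>m}\|^2$. It has mean $2t_m$ and is at least $(\|y_{>m}\|-\|z_{>m}\|)^2$. Expanding the square in $\mathsf B^m$ gives the form (1).

Let $E$ project onto the last $d-m$ coordinates. The matrix $\Sigma_q^{1/2}T^{-1}ET\Sigma_x^{1/2}$ differs from $\Sigma_q^{1/2}\Sigma_x^{1/2}$ by a matrix of rank $m$. By Mirsky's theorem its nuclear norm is at least $t_m$. That norm is at most $\|\Sigma_q^{1/2}T^{-1}E\|_F\|ET\Sigma_x^{1/2}\|_F$. The squares of these factors are the total variances of the two tails, which are at most their second moments. ∎

### STEP 2: A COUPLING THAT PRESERVES THE MEAN BOUND

Under A1, write $y=D^{1/2}\xi$ and $z=D^{1/2}\zeta$ with $\xi,\zeta$ standard Gaussian. After absorbing functions of one variable into $u$ and $v$, the slack becomes

$$S=2\big(U(\xi,\zeta)-\langle\xi,D\zeta\rangle\big)\ge0,\qquad U=u(\xi)+v(\zeta)+\langle F(\xi),G(\zeta)\rangle. \tag{5}$$

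**Lemma 1** (Coupling). *For every Gaussian-integrable $G:\mathbb R^d\to\mathbb R^m$, there is a coupling $\pi$ of standard Gaussians $\xi,\zeta$, on a space that also carries a real variable $M$, such that:*

1. *$\mathbb E_\pi[G(\zeta)\mid\xi]=\mathbb EG$;*
2. *$\langle\xi,D\zeta\rangle\ge t_m+M$ almost surely;*
3. *$\mathbb E_\pi M=0$, and $\mathbb E_\pi e^{\lambda M}\le e^{8\lambda^2d\sigma_1^2}$ for $|\lambda|\le1/(6\sigma_1)$.*

*Proof.* Let $Z,W$ be independent standard Brownian motions in $\mathbb R^d$, with joint filtration $\mathcal F_s$. By martingale representation,

$$H_s:=\mathbb E[G(Z_1)\mid\mathcal F_s]=\mathbb EG+\int_0^sJ_r\,dZ_r$$

for a predictable $m\times d$ matrix process $J$. Let $\Pi_s$ be the orthogonal projection onto $\ker J_s$, and set

$$Y_s=\int_0^s\Pi_r\,dZ_r+\int_0^s(I-\Pi_r)\,dW_r .$$

By Lévy's characterization, $Y$ is a standard $\mathcal F_s$-Brownian motion. Take $\xi=Y_1$ and $\zeta=Z_1$.

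Since $J_s\Pi_s=0$, the processes $H$ and $Y$ have zero covariation. For bounded measurable $\phi$, the bounded martingale $L_s=\mathbb E[\phi(Y_1)\mid\mathcal F_s]$ is a constant plus a stochastic integral against $Y$. Hence $HL$ is a local martingale. It is a true martingale, because $L$ is bounded and the stopped values of $H$ are uniformly integrable. Thus $\mathbb E[G(\zeta)\phi(\xi)]=\mathbb EG\,\mathbb E\phi$, which is claim 1.

Itô's formula gives

$$\langle Y_1,DZ_1\rangle=\int_0^1\operatorname{tr}(D\Pi_s)\,ds+M,\qquad M=\int_0^1\langle DZ_s,dY_s\rangle+\int_0^1\langle DY_s,dZ_s\rangle .$$

The projection $I-\Pi_s$ has rank at most $m$, so $\operatorname{tr}(D\Pi_s)\ge t_m$ by Ky Fan's principle. This is claim 2.

The quadratic variation satisfies $[M]\le2\int_0^1(\|DY_s\|^2+\|DZ_s\|^2)\,ds$, so $\mathbb EM=0$. Apply Cauchy–Schwarz with $\mathbb Ee^{2\lambda M-2\lambda^2[M]}\le1$, and then Jensen's inequality over $s$ and the two processes:

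$$\mathbb Ee^{\lambda M}\le\big(\mathbb Ee^{2\lambda^2[M]}\big)^{1/2}\le\big(\mathbb Ee^{8\lambda^2\|DZ_1\|^2}\big)^{1/2}=\prod_j(1-16\lambda^2\sigma_j^2)^{-1/4}.$$

Claim 3 follows from $(1-w)^{-1}\le e^{2w}$ on $[0,1/2]$. ∎

*Proof of Theorem 2.* Use Lemma 1 for the encoder $G$ in (5). Conditioning the inequality $U\ge\langle\xi,D\zeta\rangle$ on $\xi$ gives

$$u(\xi)+\mathbb E_\pi[v(\zeta)\mid\xi]+\langle F(\xi),\mathbb EG\rangle\ \ge\ t_m+\mathbb E_\pi[M\mid\xi].$$

Taking expectations yields $\mathbb Eu+\mathbb Ev+\langle\mathbb EF,\mathbb EG\rangle\ge t_m$. For independent $\xi,\zeta$, the left side equals $\mathbb ES/2$. ∎

### STEP 3: REWEIGHTING THE TWO DISTRIBUTIONS

From now on, $\mathbb E$ without a subscript treats the two arguments as independent. For a probability density $a$, write $\operatorname{Ent}a=\mathbb E[a\log a]$. We use the entropy inequality $\mathbb E[aX]\le\operatorname{Ent}a+\log\mathbb Ee^X$.

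**Lemma 2** (Reweighted slack). *Let $S$ be as in (5). Let $a(\xi),b(\zeta)$ be bounded probability densities relative to the standard Gaussian, with $\operatorname{Ent}a+\operatorname{Ent}b\le h$ and $0<h\le d$. Then*

$$\mathbb E[abS]\ge2t_{m+3}-18\sigma_1\sqrt{dh}.$$

*Proof.* Apply Lemma 1 to the $m+3$ features $(bG,\ bv,\ b,\ b\log b)$. Conditioning on $\xi$, as above, gives

$$\mathbb E_\pi[ab]=1,\qquad \mathbb E_\pi[ab\log(ab)]\le h,\qquad \mathbb E[abU]\ge t_{m+3}+\mathbb E_\pi[abM].$$

Take $\lambda=\sqrt{h/d}/(6\sigma_1)$. The entropy inequality under $\pi$ yields

$$-\mathbb E_\pi[abM]\le h/\lambda+8\lambda d\sigma_1^2\le8\sigma_1\sqrt{dh}.$$

Applied to linear functions, the same inequality gives $\|\mathbb E[a\xi]\|^2\le2\operatorname{Ent}a$, and likewise for $b$. Hence $\mathbb E[ab\langle\xi,D\zeta\rangle]\le\sigma_1h\le\sigma_1\sqrt{dh}$. Substitute these estimates into (5). ∎

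### STEP 4: FROM FREQUENT SMALL VALUES TO A SMALL MEAN

**Lemma 3** (Low rectangles). *Let $S=\sum_{i\le r}f_i(\xi)g_i(\zeta)\ge0$ on a product probability space $\nu_1\otimes\nu_2$, with integrable factors. Suppose $\mathbb ES\le K$, where $K\ge1$, and $\Pr[S\le1]\ge p>0$. For every $0<\eta\le1$, there are bounded probability densities $a(\xi),b(\zeta)$ with*

$$\mathbb E[abS]\le1+\eta,\qquad \operatorname{Ent}a+\operatorname{Ent}b\le\frac C\eta\sqrt{r\,\log\frac ep\,\log\frac{eK}p}.$$

*Proof.* **Reduction.** Average the factors over fine finite partitions. The resulting kernel $S'$ is nonnegative, has the same mean, and approximates $S$ in $L^1$. We can therefore arrange $\Pr[S'\le1+\eta]\ge p/2$. Now pass to $(S'+1)/(2+\eta)$, which has rank at most $r+1$. A reweighted mean of at most $1+\eta$ for this kernel gives one of at most $1+4\eta$ for $S$. After adjusting constants, we may assume that both spaces are finite with positive masses and that $S\ge1/3$.

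**An extremal product measure.** Set

$$\beta=\frac\eta8\cdot\frac{\log(e/p)}{\log(eK/p)},\qquad \theta=2^{-8}\sqrt{\frac{\beta\eta}{8r}},\qquad s=1+\theta\le2.$$

By compactness, there are probability densities $a_0,b_0$ maximizing $A^s/w^\beta$, where

$$A=\mathbb E\big[(a_0b_0)^{1/s}\mathbf 1_{S\le1}\big],\qquad w=\mathbb E[a_0b_0S]\ge1/3.$$

Comparison with the constant densities gives

$$\log(1/A)\le\log(1/p)+\beta\log(3K). \tag{6}$$

Define four probability measures, and denote their marginals by subscripts 1 and 2:

$$P=a_0b_0\,(\nu_1\otimes\nu_2),\qquad P^S=\frac SwP,\qquad \bar P=\beta P^S+(1-\beta)P,\qquad \omega=\frac{(a_0b_0)^{1/s}\mathbf 1_{S\le1}}A\,(\nu_1\otimes\nu_2).$$

For nonnegative $\phi(\xi),\psi(\zeta)$, compare the maximizer with the normalizations of $a_0\phi^s$ and $b_0\psi^s$. Together with the AM–GM inequality, this gives

$$(\mathbb E_\omega\phi\psi)^s\le\big(\mathbb E_{P^S}(\phi\psi)^s\big)^\beta\big(\mathbb E_P(\phi\psi)^s\big)^{1-\beta}\le\mathbb E_{\bar P}(\phi\psi)^s. \tag{7}$$

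**Perturbation.** Put $\phi\psi=e^{\delta(f(\xi)-g(\zeta))}$ in (7), take logarithms, and expand at $\delta=0$. The first-order terms show that $\omega$ and $\bar P$ have the same marginals. The second-order terms give $\operatorname{Var}_\omega(f-g)\le s\operatorname{Var}_{\bar P}(f-g)$. Since the means agree and $s\ge1$, the same inequality holds for second moments. Expanding it,

$$s\,\mathbb E_{\bar P}[fg]-\mathbb E_\omega[fg]\le\frac\theta2\big(\mathbb E_{\omega_1}f^2+\mathbb E_{\omega_2}g^2\big).$$

Let $T\ge0$ be a kernel of rank at most $r$. Sum this inequality over its singular value decomposition in $L^2(\omega_1\otimes\omega_2)$, giving the two factors of each term equal norm. Cauchy–Schwarz on the singular values yields

$$\mathbb E_{\bar P}T\le\mathbb E_\omega T+\theta\sqrt r\,\|T\|_{L^2(\omega_1\otimes\omega_2)}. \tag{8}$$

**Removing heavy rows and columns.** Let $X_i=\{\omega_i\le2P_i\}$ and $\mathcal R=X_1\times X_2$. Since $\omega_i=\beta P^S_i+(1-\beta)P_i$, we have $P_i\le\beta P_i^S$ outside $X_i$. Hence $P_i(X_i^c)\le\beta$ and $\omega_i(X_i^c)\le2\beta$. The first inequality of (7), with $\phi\psi=\mathbf 1_{\mathcal R}$ and $\beta\le1/8$, now gives

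$$P^S(\mathcal R)\ge(1-4\beta)^{2/\beta}\ge2^{-16}.$$

Take $T=S\mathbf 1_{\mathcal R}$, which has rank at most $r$. The last display says $w\le2^{16}\mathbb E_PT$. Write $\chi^2=\mathbb E_PT^2$. Then

$$\mathbb E_{\bar P}T=\beta\chi^2/w+(1-\beta)\mathbb E_PT,\qquad \mathbb E_\omega T\le1,\qquad \|T\|_{L^2(\omega_1\otimes\omega_2)}\le2\chi .$$

By (8),

$$(1-\beta)\mathbb E_PT\le1+2\theta\sqrt r\,\chi-\frac{\beta\chi^2}w\le1+\frac{\theta^2rw}\beta\le1+\frac\eta8\mathbb E_PT.$$

Let $a,b$ be the densities of $P_1(\cdot\mid X_1)$ and $P_2(\cdot\mid X_2)$. As $\beta\le\eta/8$,

$$\mathbb E[abS]=\mathbb E_PT/P(\mathcal R)\le(1-\eta/4)^{-2}\le1+\eta.$$

**Entropy.** By the definition of $\omega$,

$$\log(1/A)=\mathrm{KL}(\omega\|P)+\frac\theta s\,\mathbb E_\omega\log(a_0b_0).$$

Because $P$ is a product measure, $\mathrm{KL}(\omega\|P)\ge\sum_i\mathrm{KL}(\omega_i\|P_i)\ge\frac\theta s\sum_i\mathrm{KL}(\omega_i\|P_i)$. With (6), it follows that

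$$\sum_i\mathrm{KL}(\omega_i\|\nu_i)\le\frac s\theta\log\frac1A\le\frac4\theta\log\frac ep.$$

Finally, $a\le(1-\beta)^{-2}\,d\omega_1/d\nu_1\le2\,d\omega_1/d\nu_1$, so $\operatorname{Ent}a\le2\,\mathrm{KL}(\omega_1\|\nu_1)+3$. The same holds for $b$. Substituting the value of $\theta$ completes the proof. ∎

### STEP 5: PROOF OF THEOREM 3

We may assume $m+n<d$, since otherwise $\mathsf B^{m+n}$ is exact. Put

$$\Lambda=\log\frac ep\log\frac{eK}p,\qquad \kappa=\sigma_{m+n},\qquad t=t_{m+n},\qquad s_0=2t+n\kappa .$$

Then $\kappa\le s_0\le2d\kappa$ and $\mathbb ES\le K\kappa$.

The slack of $\mathsf B^{m+n}$ has the law of $2\sum_{j>m+n}\sigma_jg_j^2$, with $g_j$ independent standard Gaussians. By Bernstein's inequality, it exceeds $s_0$ with probability at most $e^{-cn^2/d}$. Since $n<d$ forces $d\ge\Lambda$, we have $n^2/d\ge C^2\Lambda$. This probability is therefore at most $p/2$. It remains to prove $\Pr[S\le s_0]\le p/2$, so suppose otherwise.

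**Capping the spectrum.** Let $D'=\operatorname{diag}(\min(\sigma_j,\kappa))$. Split $y=y'+y''$ and $z=z'+z''$ into independent centered Gaussians, where $y',z'$ have covariance $D'$. Given $(y'',z'')$, the difference $\langle y,z\rangle-\langle y',z'\rangle$ is a sum of functions of one variable. For almost every such conditioning, $S$ thus has the form (5) with $D'$ in place of $D$. The largest entry of $D'$ is $\kappa$, and its tail after $m+3$ entries is $t+(n-3)\kappa$.

The conditional probability of $\{S\le s_0\}$ is at least $p/4$ on a set of probability greater than $p/4$. By Markov's inequality, we can fix a conditioning in this set for which the mean of $S$ is also at most $4K\kappa/p$.

**The contradiction.** Apply Lemma 3 to $S/s_0$, whose rank is at most $d+m+2\le2d$, with $\eta=n/(4d)$. It gives densities with

$$\mathbb E[abS]\le2t+\tfrac32n\kappa,\qquad \operatorname{Ent}a+\operatorname{Ent}b=O\Big(\frac dn\sqrt{d\Lambda}\Big).$$

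Since $n^3\ge C^3d^{5/2}\Lambda^{1/2}$, the entropy is at most $h=n^2/(10^4d)$ once $C$ is large. Lemma 2 then gives

$$\mathbb E[abS]\ge2t+2(n-3)\kappa-0.18\,n\kappa.$$

The two estimates contradict each other for $n\ge19$. ∎

### STEP 6: PROOF OF THEOREM 4

The case $d=1$ is trivial. Otherwise apply Theorem 3 with $p=\gamma/d^2$ and the least admissible $n$. Call a database vector *exceptional* if $\ell_m>\mathsf B^{m+n}$ on it for some $m$. By a union bound, the expected number of exceptional vectors is at most $\gamma N/d$. Their expected total cost is at most $\gamma N=\mathbb E|\Gamma|$.

For any other candidate, $\ell_m>\tau_i$ implies $\mathsf B_+^{m+n}>\tau_i$, so DIPTYCH reads at most $n$ extra coordinates. The expected excess is therefore at most $(n+1)\mathbb E|\Gamma|$. ∎

## B LOWER BOUNDS FOR ROTATIONS

### B.1 PROOF OF THEOREM 5

**The joint spectrum.** Let $O_j$ be the leading $j\times j$ block of $O$. Then $(\det O_j)^2$ has the law of $\det(X_{\rm top})^2/\det(X^\top X)$, where $X$ is a $d\times j$ standard Gaussian matrix and $X_{\rm top}$ is its top square block. The numerator is a product of independent $\chi_i^2$ variables with $1\le i\le j$. The denominator is such a product with $d-j<i\le d$.

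Each $\log\chi_i^2$ has mean $\log i+O(1/i)$ and variance $O(1/i)$. Hence $\log(\det O_j)^2$ has mean at least $-d\log2-O(\log d)$ and variance $O(\log d)$. By Chebyshev's inequality and a union bound, $|\det O_j|\ge e^{-d}$ for all $j$ with probability $1-o(1)$.

The product $\sigma_1\cdots\sigma_j$ is at least the absolute value of any $j\times j$ minor of $O^\top\Sigma_q^{1/2}\Sigma_x^{1/2}$. By Horn's inequality, it is at most the product of the top $j$ singular values of the two covariance square roots. Thus

$$-d\le\sum_{i\le j}\big(\log(d\sigma_i)+\bar\alpha i/d\big)\le0\qquad\text{for all }j.$$

Put $n=\lceil d/(4\sqrt\alpha)\rceil$. The sequence $\log\sigma_i$ is nonincreasing, so we can compare its $j$-th term with its averages over the adjacent blocks of length $n$. This gives

$$\log(d\sigma_j)=-\bar\alpha j/d\pm O(\sqrt\alpha)\qquad(j\le d-n),$$

where for $j<n$ the upper estimate follows from $d\sigma_j\le1$. Now use $n\sigma_{m+n}\le t_m\le d\sigma_{m+1}$.

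**Rotations.** For a projection $Q$ of rank $d-m$, put $R_q=\operatorname{tr}(Q\Sigma_q)$ and $R_x=\operatorname{tr}(Q\Sigma_x)$. The mean of (2) is $2\,\mathbb E\|Qq\|\,\mathbb E\|Qx\|$. Centered Gaussians satisfy $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$, so by Hölder's inequality this mean lies between $\frac23\sqrt{R_qR_x}$ and $2\sqrt{R_qR_x}$. PCA of the faster-decaying covariance gives $R_qR_x\le e^{-\alpha m/d}$, which proves the upper estimate.

For the lower estimate, let $n_0=\lfloor d/3\rfloor$. Realize the span of the first $n_0$ columns of $O$ as the range of a $d\times n_0$ Gaussian matrix. With probability $1-o(1)$, its top square block has norm at most $(2+o(1))\sqrt{n_0}$, and the remaining block has least singular value at least $(\sqrt2-1-o(1))\sqrt{n_0}$ (Davidson & Szarek, 2001). Hence $\|O_{n_0}\|\le0.98$.

Let $P_i^q$ project onto the first $i$ columns of $O$, and $P_j^x$ onto the first $j$ coordinates. For $i,j\le n_0$, their sum has $i+j$ eigenvalues of size at least $1/50$. Therefore

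$$\operatorname{tr}(QP_i^q)+\operatorname{tr}(QP_j^x)\ge(i+j-m)/50. \tag{9}$$

Let $n_1=\lceil d/(2000\alpha)\rceil$. Let $i\le m+n_1$ be the least index with $\operatorname{tr}(QP_i^q)\ge n_1$, and put $j=m+100n_1-i+1$. Both are at most $n_0$ for large $d$. Applying (9) to $(i-1,j)$ gives $\operatorname{tr}(QP_j^x)\ge n_1$. Consequently,

$$R_qR_x\ge(n_1/d)^2e^{-\alpha(i+j)/d}\ge c\,\alpha^{-2}e^{-\alpha m/d}.\qquad∎$$

### B.2 PROOF OF THEOREM 6

Let $d=2n+1$ and $0<\varepsilon\le1/d$, and take

$$\Sigma_q=\operatorname{diag}\big(1,\tfrac1nI_n,\tfrac{\varepsilon^2}nI_n\big),\qquad \Sigma_x=\operatorname{diag}\big(1,\tfrac{\varepsilon^2}nI_n,\tfrac1nI_n\big).$$

**DIPTYCH.** Here $t_1=2\varepsilon$. Fix $d$ and let $\varepsilon\to0$, generating all vectors from common standard Gaussians. The slack of $\mathsf B^1$ tends to zero in probability, and the $N$ distances converge almost surely to distinct limits. In the limit, only candidates that improve the running minimum cost more than one coordinate. Their expected number is at most $1+\log N$. Since $d(1+\log N)<N$ for large $d$, the expected cost is at most $2N$ for small enough $\varepsilon$.

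**Rotations.** Write $q=q_1e_1+q^\circ$ and $x=x_1e_1+x^\circ$. By chi-square concentration, with probability $1-o(1)$ all $N$ candidates satisfy $\|q^\circ-x^\circ\|^2=2\pm o(1)$. Every threshold is then at least $2-o(1)$. A candidate can thus be pruned only if its slack is at most $(q_1-x_1)^2+o(1)$.

Fix a rotation, and let $Q$ be its tail projection after $m=\lfloor n/4\rfloor$ coordinates. The variables $\|Qq^\circ\|^2$ and $\|Qx^\circ\|^2$ have means at least $3/4$. The variables $\langle Qq^\circ,x^\circ\rangle$, $\langle Qq^\circ,e_1\rangle$ and $\langle Qx^\circ,e_1\rangle$ have mean zero. All five have variance $O(1/d)$, uniformly in $Q$.

The event $|q_1|,|x_1|\le1/10$ has constant probability. On it, except with probability $o(1)$, the slack (2) is at least

$$2\big((\sqrt3/2-1/10)^2-1/100\big)-o(1)>1,$$

whereas $(q_1-x_1)^2\le1/25$. PANORAMA's bounds are nondecreasing in $m$, so each candidate survives $\lfloor n/4\rfloor$ coordinates with constant probability. The expected cost is $\Omega(Nd)$. ∎
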